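# On the Graphs of Sufficient Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sufficient graphical model decides whether two nodes are joined by conditioning on a few nonlinear sufficient predictors, whose number is the rank of a regression operator. We ask which graphs are compatible with a given number of predictors. For positive continuous densities and analytic kernels, the answer is governed by covers of the edges by cliques. Prescribed bounds on the ranks of single nodes can be met if and only if the graph has a cover in which no node lies in more cliques than its bound. For pairs of nodes, we determine the number of predictors needed within a factor of 24 for every graph, and exactly for every triangle-free graph. On a triangle-free graph, finite rank also rules out any smooth reduction beyond variable selection. Ten disjoint hubs with nineteen neighbors each need 399 predictors, and almost every graph on $p$ nodes needs a number of order $p^2/\log^2p$.

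## 1 Introduction

In this paper we determine how many sufficient predictors a sufficient graphical model must use in order to have a given graph.

Let $X=(X^1,\dots,X^p)$ be a random vector with $p\ge3$, and let $\Gamma=\{1,\dots,p\}$. The graph $\mathsf G=(\Gamma,\mathcal E)$ of $X$ is defined by
$$
(i,j)\notin\mathcal E\iff X^i\perp\!\!\!\perp X^j\mid X^{-(i,j)},
$$
where $X^{-(i,j)}$ collects the other $p-2$ components (Lauritzen, 1996). Estimators of $\mathsf G$ usually cope with this large conditioning vector through a structural assumption, such as normality (Yuan and Lin, 2007), a Gaussian copula (Liu et al., 2009), or additivity (Li et al., 2014).

Li and Kim (2024) instead used nonlinear sufficient dimension reduction (Lee et al., 2013). They assume that the regression operator between $(X^i,X^j)$ and $X^{-(i,j)}$ has finite rank $d_{ij}$. They then replace $X^{-(i,j)}$ by $d_{ij}$ functions that span its range, taking $d_{ij}$ to be 1 or 2 in their numerical work. Kim and Li (2026) extended the model to functional data. Choi et al. (2026) sharpened the convergence rate of the reduction step, again assuming finite rank.

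Every graph is the graph of some Gaussian vector, and for a Gaussian vector two linear predictors suffice for each pair. One might therefore expect a bound on $d_{ij}$ to restrict only the form of the dependence. We show that it restricts the graph severely, and we identify the restriction. A density with finite ranks extends to a polynomial on a product of complex varieties. The irreducible components of its zero set supply cliques that cover the graph, and the ranks limit how many of these cliques a node can need.

The closest earlier results that we know concern tensor ranks. Grelier et al. (2019, Section 3.2.3) bound the ranks of a graphical density from above by products of the ranks of its clique potentials. Johndrow et al. (2017) give upper bounds on the nonnegative ranks of sparse log-linear models. Our main results are lower bounds that hold for all choices of potentials, together with constructions that match them. The proofs use a theorem of Rosenlicht (1961) on functions without zeros. Some of the dimension counts are analogues of sumset inequalities (Ruzsa, 1994; Hou et al., 2002).

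Section 2 defines the order of a graph, and Section 3 characterizes it through clique covers. Section 4 treats triangle-free graphs. Section 5 examines the assumptions, Section 6 applies the results to some standard networks, and Section 7 discusses their scope. All proofs are in the Supplementary Material, which follows Section 7.

## 2 Order of a sufficient graphical model

For a nonempty proper subset $S$ of $\Gamma$, let $X^S$ and $X^{-S}$ be the components inside and outside $S$. Let $N_i$ be the set of neighbors of $i$, and $\partial S$ the set of nodes outside $S$ with a neighbor in $S$.

**Assumption 1.** *$X$ has a positive continuous density $f$ on a product $\Omega=\Omega_1\times\cdots\times\Omega_p$ of open intervals.*

Under this assumption, $(i,j)\notin\mathcal E$ if and only if
$$
f(s,t,z)f(s',t',z)=f(s,t',z)f(s',t,z) \tag{1}
$$
for all $s,s'\in\Omega_i$, $t,t'\in\Omega_j$ and $z\in\Omega_{-(i,j)}$. Define
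$$
V_S=\operatorname{span}\{f(\cdot,z):z\in\Omega_{-S}\},\qquad d_S=\dim V_S-1 .
$$
Row rank equals column rank, so $d_S=d_{-S}$. We write $d_i$ and $d_{ij}$ when $S$ is a node or a pair. The numbers $d_i+1$ are also known as the Tucker ranks of $f$.

**Assumption 2.** *$d_{ij}<\infty$ for all $i\ne j$.*

**Assumption 3.** *For every $k$ and all $y,y'\in\Omega_{-k}$, the ratio $f(\cdot,y)/f(\cdot,y')$ is real analytic on $\Omega_k$.*

Assumption 3 holds if $f$ is analytic. The next proposition shows that it also follows from the operator conditions of Li and Kim (2024) when the kernels generate analytic functions. It further shows that our $d_{ij}$ agrees with theirs.

Let $\mathcal H^S$ and $\mathcal H^{-S}$ be reproducing kernel Hilbert spaces on $\Omega_S$ and $\Omega_{-S}$. We suppose that their kernels have integrable diagonals, and that both spaces are dense modulo constants in the corresponding $L_2$ spaces. If the covariance operators satisfy
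$$
\operatorname{ran}(\Sigma_{X^{-S}X^S})\subseteq\operatorname{ran}(\Sigma_{X^{-S}X^{-S}}), \tag{2}
$$
then the regression operator $R_S=\Sigma_{X^{-S}X^{-S}}^{-1}\Sigma_{X^{-S}X^S}$ is defined.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) The rank of $\Sigma_{X^{-S}X^S}$ is $d_S$. Under (2), so is the rank of $R_S$.*

*(b) Suppose that, for every pair $S$, condition (2) holds, $R_S$ has finite rank, and the members of $\mathcal H^{-S}$ are real analytic. Then Assumptions 2 and 3 hold.*

**Definition 2.** *A density is admissible if it satisfies Assumptions 1–3. The order of a graph is*
$$
\operatorname{ord}(\mathsf G)=\min\Big\{\max_{i\ne j}d_{ij}:\ f\text{ is admissible and has graph }\mathsf G\Big\}.
$$

The rank counts linearly independent predictors, some of which may be nonlinear functions of the others. We therefore also measure the reduction geometrically. Fix $u^0\in\Omega_S$, and put $\rho_u(z)=\log\{f(u,z)/f(u^0,z)\}$ for $u\in\Omega_S$. For admissible $f$, these functions are analytic by Lemma S1. The *intrinsic dimension* of $S$ is
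$$
q_S=\max_{z\in\Omega_{-S}}\dim\operatorname{span}\{\nabla\rho_u(z):u\in\Omega_S\}.
$$

**Proposition 3.** *If $f$ is admissible, then $q_S\le\min(d_S,|\partial S|)$. Suppose further that $X^S\perp\!\!\!\perp X^{-S}\mid T(X^{-S})$, where $T:\Omega_{-S}\to\mathbb R^k$ is measurable and is continuously differentiable on some nonempty open set. Then $k\ge q_S$.*

A lower bound on $q_S$ thus applies to every piecewise smooth sufficient predictor, however it is constructed.

## 3 Characterization by clique covers

A clique is a set of pairwise adjacent nodes, not necessarily maximal. A *clique cover* is a finite family $\mathcal C$ of cliques such that every edge lies in at least one of them. Let $m_i$ be the number of members of $\mathcal C$ containing $i$, and $m_{ij}$ the number containing both $i$ and $j$. Put
$$
\nu_{ij}=(m_i+1)(m_j+1)-m_{ij}(m_{ij}+1),
$$
and define
$$
\ell(\mathsf G)=\min_{\mathcal C}\max_i m_i,\qquad \nu(\mathsf G)=\min_{\mathcal C}\max_{i\ne j}\nu_{ij}.
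$$
The first quantity is the local clique cover number; see Javadi et al. (2012).

### 3.1 From a cover to a density

**Proposition 4.** *Let $\mathcal C$ be a clique cover of $\mathsf G$, and let $0<\theta<1$. The density*
$$
f(x)\propto\prod_{C\in\mathcal C}\Big(1+\theta\prod_{k\in C}x_k\Big),\qquad x\in(-1,1)^p, \tag{3}
$$
*is admissible, has graph $\mathsf G$, and satisfies*
$$
d_i\le m_i,\qquad q_{ij}\le m_i+m_j,\qquad d_{ij}+1\le\nu_{ij}.
$$
*For small $\theta$, it satisfies (2) for every $S$ with the bounded, universal, analytic kernels $\prod_k(1-x_ky_k/4)^{-1}$.*

The Gaussian kernel would not serve in the last statement. Its Hilbert space contains no nonzero constant (Steinwart et al., 2006), and hence no nonzero function that ignores a coordinate. The lower bounds below do apply to it, by Proposition 1.

### 3.2 From a density to a cover

The next theorem shows that no admissible density has smaller node ranks than those available from (3).

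**Theorem 5.** *If $f$ is admissible, then its graph has a clique cover with the following properties.*

*(i) $m_i\le q_i\le d_i$ for every $i$.*

*(ii) $m_i-1\le q_{ij}\le d_{ij}$ for all $i\ne j$.*

*(iii) If $i\ne j$ are not adjacent, then $d_{ij}+1\ge\frac12(m_i+1)(m_j+1)$. If they also have no common neighbor, the factor $\frac12$ can be dropped.*

**Corollary 6.** *For a graph $\mathsf G$ and nonnegative integers $k_1,\dots,k_p$, the following are equivalent.*

*(a) Some admissible density with graph $\mathsf G$ has $d_i\le k_i$ for all $i$.*

*(b) Some admissible density with graph $\mathsf G$ has $q_i\le k_i$ for all $i$.*

*(c) $\mathsf G$ has a clique cover with $m_i\le k_i$ for all $i$.*

For example, one predictor per node allows exactly the disjoint unions of cliques. Two predictors per node allow exactly the line graphs of multigraphs. Note that (b) places no bound on the ranks beyond their finiteness.

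### 3.3 The order of a general graph

For pairs, the overlaps $m_{ij}$ also matter, because two nodes that belong to nearly the same cliques can share their predictors. Our main theorem shows that $\nu$ accounts for every possible saving, up to an absolute constant.

**Theorem 7.** *For every graph $\mathsf G$,*
$$
\frac{\nu(\mathsf G)}{24}\le\operatorname{ord}(\mathsf G)+1\le\nu(\mathsf G).
$$

In terms of $\ell$ alone, Proposition 4 and Theorem 5 give the following.

**Corollary 8.** *Let $\ell=\ell(\mathsf G)$. Then*
$$
\ell-1\le\operatorname{ord}(\mathsf G)\le\ell^2+2\ell .
$$
*The upper bound is an equality if $\mathsf G$ has two induced subgraphs, at distance at least three from each other, that both have local clique cover number $\ell$.*

## 4 Triangle-free graphs

Discarding the variables outside $\partial S$ is always a sufficient reduction. On a triangle-free graph, an admissible density allows no further smooth reduction.

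**Theorem 9.** *Suppose $f$ is admissible and its graph is triangle-free. Then $q_S=|\partial S|$ for every $S$. Moreover, there is a function of $X^{\partial S}$, countable-to-one off a null set, that is measurable up to null sets with respect to every sufficient $\sigma$-field for $X^S$ versus $X^{-S}$.*

The smallest ranks can also be found exactly, for all pairs at once.

**Theorem 10.** *Suppose $f$ is admissible and its graph is triangle-free. For $i\ne j$, let $I=N_i\setminus\{j\}$ and $J=N_j\setminus\{i\}$. Then*
$$
d_{ij}+1\ \ge\
\begin{cases}
(|I|+1)(|J|+1),& I\ne J,\\[2pt]
(|I|+1)(|I|+2)/2,& I=J .
\end{cases} \tag{4}
$$
*The density (3) with $\mathcal C=\mathcal E$ attains equality for all pairs simultaneously. When $I\cap J=\varnothing$, inequality (4) requires only Assumption 1.*

Hence $\operatorname{ord}(\mathsf G)+1$ is the largest value of the right side of (4).

A star with $m\ge3$ leaves has $\ell=m$ and order $m-1$, so the lower bound in Corollary 8 is sharp. The complete bipartite graph $K_{2,m}$ with $m\ge2$ has $\nu=(m+1)^2$ and $\operatorname{ord}+1=(m+1)(m+2)/2$. The constant 24 in Theorem 7 therefore cannot be replaced by a number below 2.

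## 5 Role of the assumptions

None of the three assumptions can be dropped from Theorem 5.

*Continuity.* On $(-1,1)^p$, take the density proportional to $\prod_{\{i,j\}\in\mathcal E}(1+\frac12\operatorname{sgn}x_i\operatorname{sgn}x_j)$, with $\operatorname{sgn}0=1$. It has the prescribed graph. Each variable enters only through its sign, so all $d_{ij}\le3$.

*Finite rank.* A Gaussian density satisfies Assumptions 1 and 3. It has $q_i\le1$ and $q_{ij}\le2$, whatever its graph.

*Analyticity.* Take any graph $\mathsf H$ and label its edges $e$ by distinct binary words $\omega(e)$ of length $k$. Let $\chi_0,\chi_1:(-1,1)\to[0,1]$ be nonzero $C^\infty$ functions with disjoint supports. Add $k$ nodes with coordinates $y_1,\dots,y_k$, and put
$$
f(x,y)\propto1+\frac12\sum_{e=\{i,j\}}x_ix_j\prod_{l=1}^k\chi_{\omega_l(e)}(y_l),
$$
with all coordinates in $(-1,1)$. At each $y$ at most one summand is nonzero, so the graph of $f$ induces $\mathsf H$ on the original nodes. Its local clique cover number is therefore at least $\ell(\mathsf H)$. Yet every node has $d_i\le2$, and so every pair has $d_{ij}\le8$.

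## 6 Application

The high-dimensional simulations of Li and Kim (2024) use $p=200$ nodes and ten hubs with nineteen neighbors each. Take the ten stars to be disjoint. By Theorem 10, this graph has order $20^2-1=399$. Every positive continuous density with this graph has $d_{ij}\ge399$ for each pair of hubs, although $X^{-(i,j)}$ has only 198 components. If the density is admissible, Theorem 9 shows that any smooth sufficient predictor for two hubs has at least 38 components.

Graphs of small degree are also affected. A path with at least five nodes has order 8. A large square lattice has $\ell=4$ and order 24, by Corollary 8. A large triangular lattice is covered by its upward triangles, and an interior node has three pairwise nonadjacent neighbors. Thus it has $\ell=3$ and order 15. Adding edges can therefore lower the order.

For a typical dense graph, the rank far exceeds the number of variables.

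**Corollary 11.** *There are constants $0<c<C$ such that a uniformly random graph on $p$ nodes satisfies*
$$
c\,\frac{p^2}{\log^2p}\le\operatorname{ord}(\mathsf G)\le C\,\frac{p^2}{\log^2p}
$$
*with probability tending to one as $p\to\infty$.*

## 7 Discussion

Choosing the number of predictors in a sufficient graphical model amounts to choosing a class of graphs. For instance, a graph of order at most $d$ has no node with $d+2$ pairwise nonadjacent neighbors. Theorem 9 also separates two ideas that are easily conflated. Finite rank is a way of obtaining a low-dimensional predictor, but for analytic densities on triangle-free graphs it excludes the reductions that Gaussian models enjoy.

Our results concern exact sufficiency at the population level, and they do not contradict the good empirical performance reported by Li and Kim (2024). Those authors suggested viewing the method as a principal graphical model when the leading predictors are not sufficient. With one or two predictors, this view is unavoidable for paths, lattices and hub networks. A theory for such graphs must account for the truncation error.

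Two limitations remain. For general graphs we have found the order only within a constant factor, whose best value lies between 2 and 24. Also, Proposition 4 verifies the range condition (2), but not the completeness, stronger source, or second-step conditions of Li and Kim (2024). Imposing those conditions leaves all our lower bounds intact, but could exclude further graphs.

## Supplementary Material

### S1 Preliminaries

**Proof of Proposition 1.** (a) Consider the bilinear form $B(g,g')=E[g(X^S)g'(X^{-S})]$ on the two $L_2$ spaces. Its rank is the supremum of the sizes of nonsingular matrices $\{B(g_a,g'_b)\}$. The rank is therefore unchanged on passing to dense subspaces.

Use continuous compactly supported test functions. If $d_S<\infty$, then $f$ is a sum of $d_S+1$ products of continuous functions, so the rank is at most $d_S+1$. Conversely, a nonsingular matrix $\{f(u_a,z_b)\}$ stays nonsingular after averaging over small neighborhoods of the $u_a$ and $z_b$. Thus $B$ has rank $d_S+1$.

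Splitting off the constants shows that the covariance form has rank $d_S$. By density, so does $\Sigma_{X^{-S}X^S}$. Composing with the injective map $\Sigma_{X^{-S}X^{-S}}^{-1}$ preserves the rank.

(b) Assumption 2 follows from (a). Fix a pair $S$, and let $M$ be the span of $1$ and $\operatorname{ran}(R_S)$. For $g\in\mathcal H^S$, the variable $(R_Sg)(X^{-S})-E[g(X^S)\mid X^{-S}]$ is uncorrelated with every member of $\mathcal H^{-S}$, and so is constant. Since $M$ is finite-dimensional, density gives $E[g(X^S)\mid X^{-S}=\cdot]\in M$ for every $g\in L_2$.

Let $f_{-S}$ be the marginal density of $X^{-S}$. The functions $\int g(u)f(u,\cdot)\,du$, with $g$ continuous and compactly supported, span $V_{-S}$. Hence $V_{-S}\subseteq f_{-S}M$ modulo null sets. Since $\dim M\le d_S+1$, equality holds.

In particular, $f_{-S}$ has a continuous version. With this version, $f(u,\cdot)=f_{-S}A_u$ everywhere, for some $A_u\in M$. Positivity shows that $A_u$ has no zeros. So $f(u,\cdot)/f(u',\cdot)=A_u/A_{u'}$ is analytic.

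If $y,y'\in\Omega_{-k}$ differ only in coordinate $i$, apply this to a pair $S$ that contains $i$ but not $k$. The general case of Assumption 3 follows by changing one coordinate at a time. ∎

From now on, fix $x^0\in\Omega$ and put
$$
F(x)=f(x)\Big/\prod_k f(x_k,x^0_{-k}).
$$
Replacing $f$ by $F$ changes neither the identity (1) nor the numbers $d_S$ and $q_S$. We use $F$ in the definition of $V_S$ below.

**Lemma S1.** *If $f$ is admissible, then*
$$
F(x)=P(\phi_1(x_1),\dots,\phi_p(x_p)),
$$
*where $P$ is a multilinear form and each $\phi_k$ is a finite vector of linearly independent real analytic functions.*

**Proof.** We first show that $\dim V_k\le(d_{kj}+1)(d_{kl}+1)$ for distinct $j,k,l$. This is a rank inequality of the type in Cadney et al. (2014).

Choose a basis $F(\cdot,\cdot,z_a)$ of $V_{kj}$. Then $V_k$ is spanned by the functions $F(\cdot,x_j,z_a)$. For fixed $a$, these are restrictions of members of $V_{kl}$ to one value of $x_l$, so they span at most $d_{kl}+1$ dimensions. This proves the inequality.

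By Assumption 3, $V_k$ consists of analytic functions. Choose a basis $\phi_k=(\phi_{kb})_b$ and points $t_{kb}$ such that $v=\sum_bv(t_{kb})\phi_{kb}$ for all $v\in V_k$. Apply this formula to $F$ in each variable in turn. ∎

**Proof of Proposition 3.** The functions $e^{\rho_u}$ lie in a space of dimension $d_S+1$ that contains the constants, so $q_S\le d_S$. By (1), applied while changing one coordinate of $u$ at a time, $\rho_u$ depends only on the coordinates in $\partial S$. So $q_S\le|\partial S|$.

Let $g_n$ and $g_n^0$ be continuous probability densities whose compact supports shrink to $u$ and $u^0$. Then, almost surely,
$$
e^{\rho_u(X^{-S})}=\lim_n\frac{E[g_n(X^S)\mid X^{-S}]}{E[g_n^0(X^S)\mid X^{-S}]} . \tag{5}
$$
Thus $\rho_u(X^{-S})$ is measurable, up to null sets, with respect to every sufficient $\sigma$-field. In particular, $\rho_u$ is almost everywhere a function of $T$.

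By analyticity, some $q_S$ of the functions $\rho_u$ have independent gradients on a dense open set. Within this set, choose an open subset on which $T$ is continuously differentiable with constant rank $k'\le k$. In suitable local coordinates, $T$ depends only on the first $k'$ coordinates. By Fubini's theorem and continuity, so do the $\rho_u$. Hence $q_S\le k'$. ∎

**Proof of Proposition 4.** A positive polynomial density is admissible. For $i\ne j$,
$$
\partial_i\partial_j\log f=\sum_{C\ni i,j}\frac{\theta\prod_{k\in C\setminus\{i,j\}}x_k}{(1+\theta\prod_{k\in C}x_k)^2}.
$$
This is zero for a nonedge and positive on $(0,1)^p$ for an edge, so the graph is $\mathsf G$.

The degree of $f$ in $x_i$ is $m_i$, so $d_i\le m_i$. For $S=\{i,j\}$, the functions $\rho_u$ depend only on the products $\prod_{k\in C\setminus S}x_k$ with $C\cap S\ne\varnothing$. So $q_{ij}\le m_i+m_j$.

Write $c=m_{ij}$. A monomial $x_i^\alpha x_j^\beta$ that occurs in $f$ satisfies
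$$
0\le\alpha\le m_i,\qquad 0\le\beta\le m_j,\qquad -(m_j-c)\le\alpha-\beta\le m_i-c .
$$
The last condition removes two corners, of $c(c+1)/2$ points each, from the rectangle. Hence $d_{ij}+1\le\nu_{ij}$.

The Hilbert space of the stated kernel consists of the real power series $\sum c_\alpha x^\alpha$ with $\sum4^{|\alpha|}c_\alpha^2<\infty$. It contains the polynomials. By Cauchy's estimates, it contains every real function with a bounded holomorphic extension to the polydisc of radius 3.

For small $\theta$, the product in (3) has real part above $1/2$ on that polydisc. For $g\in\mathcal H^S$, the function
$$
\bar g(z)=\int g(u)f(u,z)\,du\Big/\int f(u,z)\,du
$$
then belongs to $\mathcal H^{-S}$. Since $\Sigma_{X^{-S}X^S}g=\Sigma_{X^{-S}X^{-S}}\bar g$, condition (2) holds. ∎

### S2 The complex zero set

Let $f$ be admissible, and let $Y_k$ be the complex Zariski closure of $\phi_k(\Omega_k)$. Analytic functions on an interval form an integral domain, so $Y_k$ is irreducible. Each product $Y_S=\prod_{k\in S}Y_k$ is then irreducible, and $\phi(\Omega_S)$ is Zariski dense in it. Write $Y=Y_\Gamma$.

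The preimage under $\phi$ of a proper closed subset of $Y_S$ lies in the zero set of a nonzero analytic function. It is therefore closed and nowhere dense, and it is discrete if $|S|=1$.

We use the following facts. The first two are standard (Mumford, 1976). A map is called dominant if its image is Zariski dense.

**(F1)** The zero set of a nonzero regular function on an irreducible variety has finitely many irreducible components, each of codimension one.

**(F2)** Under a dominant morphism $D\to W$ of irreducible varieties, the image of a nonempty Zariski open set contains a nonempty Zariski open set. The general fiber has dimension $\dim D-\dim W$.

**(F3)** A regular function without zeros on a product of two irreducible complex varieties is a product of regular functions on the two factors (Rosenlicht, 1961; Knop et al., 1989, Section 1).

By a *component* we mean an irreducible component $D$ of $\{P=0\}\subset Y$. Its *support*, $\operatorname{supp}D$, is the set of $k$ for which $D$ is not of the form $Y_k\times D'$. Thus membership in $D$ depends only on the coordinates in its support.

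**Lemma S2.** *(a) We have $k\in\operatorname{supp}D$ if and only if the projection $D\to Y_{-k}$ is dominant. In that case, the points $y\in D$ with $Y_k\times\{y_{-k}\}\not\subseteq D$ form a nonempty Zariski open subset of $D$.*

*(b) Two nodes are adjacent if and only if some support contains both.*

**Proof.** (a) If $D=Y_k\times D'$, then $D'$ is a proper closed set, so the projection is not dominant. Conversely, suppose the closure $D'$ of the projection is proper. Then $Y_k\times D'$ is a proper irreducible closed set containing $D$, and it equals $D$ by (F1).

The set of $y_{-k}$ with $Y_k\times\{y_{-k}\}\subseteq D$ is closed and proper. Under a dominant projection, its preimage is a proper closed subset of $D$. This gives the last statement.

(b) Suppose $i,j$ are not adjacent, and put $s^0=\phi_i(x_i^0)$ and $t^0=\phi_j(x_j^0)$. By (1) and Zariski density,
$$
P(s,t,z)P(s^0,t^0,z)=P(s,t^0,z)P(s^0,t,z)\quad\text{on }Y .
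$$
Each component therefore lies in the zero set of one of the two factors on the right. Neither factor vanishes identically, the first is free of $t$, and the second is free of $s$. By (a), each support omits $i$ or $j$.

Conversely, suppose each support omits $i$ or $j$. Fix $z\in\phi(\Omega_{-(i,j)})$. The zero set of $P(\cdot,\cdot,z)$ then has the form $(A\times Y_j)\cup(Y_i\times B)$, with $A$ and $B$ closed. Because $F>0$, these sets miss $\phi_i(\Omega_i)$ and $\phi_j(\Omega_j)$, respectively. By (F3), $P(\cdot,\cdot,z)$ factorizes on $(Y_i\setminus A)\times(Y_j\setminus B)$. This gives (1). ∎

A *chain at $S$* is a sequence of components $D_1,\dots,D_m$ whose supports meet $S$, together with *pivots* $j_1,\dots,j_m\notin S$ such that
$$
j_\mu\in\operatorname{supp}D_\mu,\qquad j_\mu\notin\operatorname{supp}D_\lambda\quad\text{for }\lambda<\mu .
$$
The pivots are distinct, and a subsequence of a chain is a chain.

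**Lemma S3.** *If there is a chain of length $m$ at $S$, then $q_S\ge m$.*

**Proof.** Let $D_\mu^\circ$ consist of the points $y\in D_\mu$ that lie on no other component and satisfy $Y_{j_\mu}\times\{y_{-j_\mu}\}\not\subseteq D_\mu$. By Lemma S2(a), this set is nonempty and Zariski open in $D_\mu$, and $D_\mu\to Y_{-S}$ is dominant. By (F2), for every $x$ in a dense open set $O\subseteq\Omega_{-S}$, there are points $y_1,\dots,y_m\in Y_S$ with $(y_\mu,\phi(x))\in D_\mu^\circ$.

Fix $x\in O$. Suppose that $x'$ is sufficiently near $x$, differs from it only in the pivot coordinates, and satisfies $F(\cdot,x')\propto F(\cdot,x)$. We claim that $x'=x$.

By Zariski density, $P(\cdot,\phi(x'))\propto P(\cdot,\phi(x))$ on $Y_S$. Hence $P(y_\mu,\phi(x'))=0$. The other components are closed and miss $(y_\mu,\phi(x))$, so $(y_\mu,\phi(x'))\in D_\mu$.

Assume inductively that $x'_{j_\lambda}=x_{j_\lambda}$ for $\lambda<\mu$. The later pivots are outside $\operatorname{supp}D_\mu$, so we may reset their coordinates to those of $x$ without leaving $D_\mu$. Thus $x'_{j_\mu}$ is one of the values that coordinate $j_\mu$ of $x$ can take, with the others fixed, while $(y_\mu,\phi(x))$ stays in $D_\mu$. By the definition of $D_\mu^\circ$, these values form the preimage of a proper closed subset of $Y_{j_\mu}$. This is a discrete set that does not depend on $x'$. So $x'_{j_\mu}=x_{j_\mu}$, which proves the claim.

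Now take gradients of the $\rho_u$ in the pivot coordinates only. Let $k$ be the largest dimension of their span. It is attained on an open set, and hence at some $x\in O$. On the $m$-dimensional coordinate slice through $x$, choose $k$ of the $\rho_u$ with independent gradients. Their common level set is locally a connected manifold of dimension $m-k$. By maximality of $k$, every $\rho_u$ is constant on this manifold, so $F(\cdot,x')\propto F(\cdot,x)$ along it. The claim forces $k=m$. ∎

### S3 A product lower bound

The next lemma bounds the rank of a pair, whether or not its nodes are adjacent.

**Lemma S4.** *Let $i\ne j$. If there is a chain of length $a\ge0$ at $i$ whose supports all omit $j$, then*
$$
2(d_{ij}+1)\ge(a+1)(q_j+1).
$$

**Proof.** Let $V$ be the complex span of the bilinear forms $P(\cdot,\cdot,z)$, $z\in Y_{-(i,j)}$. By Zariski density and the linear independence in Lemma S1, $\dim V=d_{ij}+1$. Let $\gamma_k$ be the largest rank, over $s_1,\dots,s_k\in Y_i$, of the linear map
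$$
v\mapsto(v(s_1,\cdot),\dots,v(s_k,\cdot)),\qquad v\in V,
$$
with $\gamma_0=0$. Put $n=\max(q_j-1,0)$. We will show that
$$
(\gamma_{k+1}-\gamma_k)+(\gamma_{a-k+1}-\gamma_{a-k})\ge n+2,\qquad k=0,\dots,a . \tag{6}
$$
Summing over $k$ gives $2\gamma_{a+1}\ge(a+1)(n+2)$, which implies the lemma.

*Step 1: Setup.* Deleting one coordinate from a family of gradients lowers its rank by at most one. So there are $t_0,\dots,t_n\in\phi_j(\Omega_j)$ such that the functions
$$
b_\lambda(s,z)=P(s,t_\lambda,z)/P(s,t_0,z),\qquad\lambda=1,\dots,n,
$$
when composed with $\phi$, have independent gradients in $x_{-(i,j)}$ on a nonempty open subset of $\Omega_{-j}$.

Let $D_1,\dots,D_a$ be the chain, with pivots $j_1,\dots,j_a$. Regard its members as hypersurfaces in $Y_i\times Y_{-(i,j)}$. Choose a countable algebraically closed field $K\subset\mathbb C$ over which $P$, $V$, the $Y_k$, the $D_\mu$ and the $t_\lambda$ are defined. For finite tuples of complex numbers, let
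$$
h(v\mid w)=\operatorname{trdeg}_{K(w)}K(v,w).
$$
Like entropy, $h$ obeys the chain rule and does not increase under further conditioning.

A point $w$ of an irreducible variety $W$ defined over $K$ has $h(w)\le\dim W$. Equality holds exactly when $w$ is *generic*, meaning that it lies in no proper closed subset defined over $K$. Generic points exist over every countable field of definition, and dominant maps defined over that field preserve them.

*Step 2: Independent roots.* Let $e=\dim Y_i$, and choose $z$ generic in $Y_{-(i,j)}$. By Lemma S2(a) and (F2), the fiber of $D_\mu$ over $z$ has dimension $e-1$. Choose points $s_\mu$ in these fibers successively, so that
$$
h(s_\mu\mid z,s_{<\mu})=e-1,\qquad s_{<\mu}=(s_1,\dots,s_{\mu-1}).
$$
Then $h(s_\mu\mid z)=e-1$, so $(s_\mu,z)$ is generic in $D_\mu$. The chain rule also gives $h(s_{<\mu}\mid z,s_\mu)=(\mu-1)(e-1)$.

Let $z'$ be $z$ with the block $j_\mu$ deleted. Since $j_\mu\in\operatorname{supp}D_\mu$, dominance gives $h(s_\mu\mid z')=e$. The earlier supports omit $j_\mu$, so their fibers are determined by $z'$. This gives $h(s_{<\mu}\mid z')\le(\mu-1)(e-1)$. Therefore
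$$
\begin{aligned}
h(s_\mu\mid s_{<\mu})&\ge h(s_\mu\mid z',s_{<\mu})\\
&=h(s_\mu\mid z')+h(s_{<\mu}\mid z',s_\mu)-h(s_{<\mu}\mid z')\ \ge\ e .
\end{aligned}
$$
Finally, choose $s_0\in Y_i$ with $h(s_0\mid z,s_1,\dots,s_a)=e$. Then $(s_0,\dots,s_a)$ is generic in $Y_i^{a+1}$, and $(s_0,z)$ is generic in $Y_{-j}$.

*Step 3: Splitting the roots.* Put $\beta=(b_1,\dots,b_n)(s_0,z)$. We claim that $h(\beta\mid s_0)=n$.

Otherwise, by genericity, the $b_\lambda$ satisfy a polynomial relation whose coefficients are regular functions on $Y_i$, not all zero. This relation stays nontrivial at $s=\phi_i(x_i)$ for a dense set of $x_i$. But by Step 1, for $x_i$ in some interval, the values of $(b_1,\dots,b_n)$ fill an open subset of $\mathbb R^n$. This contradiction proves the claim.

Split $\{1,\dots,a\}$ into complementary sets $B$ and $B'$. Since $h(s_B\mid s_0)+h(s_{B'}\mid s_0)=ae$,
$$
\begin{aligned}
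h(\beta\mid s_0,s_B)+h(\beta\mid s_0,s_{B'})
&=2n+h(s_B\mid s_0,\beta)+h(s_{B'}\mid s_0,\beta)-ae\\
&\ge n+h(\beta,s_1,\dots,s_a\mid s_0)-ae\ \ge\ n .
\end{aligned} \tag{7}
$$

*Step 4: Return to linear dimension.* Define
$$
U_B=\{v(s_0,\cdot):\ v\in V,\ v(s_\mu,\cdot)=0\text{ for all }\mu\in B\}.
$$
Generic tuples attain the maximal ranks, so $\dim U_B=\gamma_{|B|+1}-\gamma_{|B|}$.

The space $U_B$ has a basis defined over $K(s_0,s_B)$. It contains the nonzero form $P(s_0,\cdot,z)$, because $P(s_\mu,\cdot,z)=0$ for every $\mu\ge1$. The entries of $\beta$ are rational functions, over $K(s_0,s_B)$, of the ratios of the coordinates of this form in that basis. Hence
$$
h(\beta\mid s_0,s_B)\le\dim U_B-1 .
$$
The same holds for $B'$. Together with (7), this proves (6). ∎

### S4 Proofs for Sections 3 and 6

We first describe a *greedy cover*. List all components as $D_1,D_2,\dots$, in any order. Assign each edge to the first component whose support contains it. Let $C_n$ be the set of endpoints of the edges assigned to $D_n$. By Lemma S2(b), the nonempty sets $C_n$ form a clique cover.

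If $i\in C_n$, choose an edge $\{i,l\}$ assigned to $D_n$. Then
$$
l\in\operatorname{supp}D_n,\ \text{ and } l\text{ lies in no earlier support that contains }i. \tag{8}
$$
So the components $D_n$ with $i\in C_n$ form a chain at $i$. Write $\tau_i$ for the greatest length of a chain at $i$. By Lemma S3, the greedy cover satisfies
$$
m_i\le\tau_i\le q_i . \tag{9}
$$

**Proof of Theorem 5.** Take a greedy cover. Part (i) follows from (9) and Proposition 3.

A chain at $i$ becomes a chain at $\{i,j\}$ after deleting the member with pivot $j$, if there is one. This gives (ii).

If $i,j$ are not adjacent, all supports in a chain at $i$ omit $j$. Lemma S4 and (9) then give the first statement of (iii). For the second, (1) gives
$$
\frac{F(s,t,z)}{F(x_i^0,x_j^0,z)}=\frac{F(s,x_j^0,z)}{F(x_i^0,x_j^0,z)}\cdot\frac{F(x_i^0,t,z)}{F(x_i^0,x_j^0,z)} .
$$
The two factors depend on $z$ only through the coordinates in $N_i$ and $N_j$, respectively. As $z$ varies, they span $V_i$ and $V_j$. If $N_i\cap N_j=\varnothing$, they can be varied separately, so $V_{ij}=V_i\otimes V_j$. Now apply (i). ∎

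**Proof of Corollary 6.** Proposition 3 gives (a)⇒(b), Theorem 5 gives (b)⇒(c), and Proposition 4 gives (c)⇒(a). ∎

**Proof of Theorem 7.** The upper bound is Proposition 4. For the lower bound, let $f$ be admissible and put $\Delta=\max_{i\ne j}d_{ij}+1$. We construct a cover with all $\nu_{ij}\le24\Delta$. We may assume that the graph has an edge, so that $\tau=\max_i\tau_i\ge1$.

Choose a chain $D_1,\dots,D_\tau$ at a node $i^*$, and place it first in the list of components. Let $a_j$ be the number of its supports that omit $j$. Lemma S4 gives
$$
(a_j+1)(\tau_j+1)\le2\Delta\qquad\text{for every }j. \tag{10}
$$
For $j=i^*$ we have $a_j=0$, and (10) follows by using the empty chain at any other node.

Call $j$ *heavy* if $a_j<\tau/2$, and *light* otherwise. Form the greedy cover. Then, for each $n\le\tau$, add to $C_n$ all the heavy nodes of $\operatorname{supp}D_n$. The result is still a clique cover, and the counts below refer to it.

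A light node $j$ is unaffected by the additions. By (9) and (10),
$$
m_j+1\le\tau_j+1\le\frac{4\Delta}{\tau+2}. \tag{11}
$$

A heavy node $j$ lies in exactly $\tau-a_j$ of the first $\tau$ cliques. Let $b_j$ be the number of later cliques that contain it. Consider the corresponding $m_j$ components, and discard the one among the first $\tau$ whose pivot is $j$, if there is one. The rest form a chain at $j$: the early components keep their pivots, and the later ones take pivots from (8). Hence
$$
m_j-1=\tau-a_j+b_j-1\le\tau_j\le\tau .
$$
In particular, $\tau_j+1\ge\tau-a_j\ge(\tau+1)/2$. Together with (10), this gives
$$
m_j+1\le\tau+2,\qquad b_j\le a_j+1\le\frac{4\Delta}{\tau+1}. \tag{12}
$$

Every node, light or heavy, has $m_i+1\le\tau+2$. So if $j$ is light, (11) gives $\nu_{ij}\le(m_i+1)(m_j+1)\le4\Delta$.

Suppose finally that $i$ and $j$ are both heavy. Write $c=m_{ij}$, $\alpha=m_i-c$ and $\beta=m_j-c$. Then
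$$
\nu_{ij}=(\alpha+1)(\beta+1)+c(\alpha+\beta+1)\le(\alpha+\beta+1)(m_j+1).
$$
The number $\alpha+\beta$ counts the cliques containing exactly one of $i$ and $j$. It is therefore at most $a_i+b_i+a_j+b_j$. By (12),
$$
\nu_{ij}\le\frac{16\Delta}{\tau+1}\,(\tau+2)\le24\Delta . \qquad∎
$$

**Proof of Corollary 8.** The two bounds follow from Theorem 5(ii) and Proposition 4. A clique cover restricts to a clique cover of every induced subgraph. Under the last hypothesis, every cover therefore has nodes $i,j$ at distance at least three with $m_i,m_j\ge\ell$. Theorem 5(iii) gives $d_{ij}+1\ge(\ell+1)^2$. ∎

**Proof of Corollary 11.** With probability tending to one, all degrees are at least $p/3$, all cliques have at most $2\log_2p$ nodes, and some pair is nonadjacent. Every cover then has $m_i\ge p/(6\log_2p)$ for all $i$. Theorem 5(iii) gives the lower bound.

Füredi and Kantor (2018) proved that $\ell(\mathsf G)=O(p/\log p)$ with probability tending to one; see also Guo et al. (2020, Theorem 5). Corollary 8 then gives the upper bound. ∎

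### S5 Proofs for Section 4

**Proof of Theorem 9.** Supports are cliques, so they have at most two elements. For each $j\in\partial S$, Lemma S2(b) supplies a component whose support consists of $j$ and a node of $S$. These components form a chain at $S$, with the nodes of $\partial S$ as pivots. By Lemma S3 and Proposition 3, $q_S=|\partial S|$.

Consequently, some $|\partial S|$ of the functions $\rho_u$ define an analytic map on $\Omega_{\partial S}$ whose Jacobian determinant is not identically zero. Off the null set where the determinant vanishes, this map is locally injective, and hence countable-to-one. Its measurability follows from (5). ∎

**Proof of Theorem 10.** Put $\psi_{kl}(x_k,x_l)=F(x_k,x_l,x^0_{-(k,l)})$. By the Hammersley–Clifford expansion about $x^0$ (Lauritzen, 1996), $F$ is the product of the $\psi_{kl}$ over all edges, times positive functions of single variables. For an edge, $\psi_{kl}$ is not a product of univariate functions.

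For arbitrary $I\subseteq N_i\setminus\{j\}$ and $J\subseteq N_j\setminus\{i\}$, let $W(I,J)$ be the span of the functions
$$
(s,t)\mapsto\prod_{k\in I}\psi_{ik}(s,x_k)\prod_{k\in J}\psi_{jk}(t,x_k),\qquad x\in\Omega_{I\cup J}. \tag{13}
$$
Let $r(I,J)$ be its dimension. For the full sets $I$ and $J$, we have $r(I,J)=d_{ij}+1$. We prove the bound (4) for every $r(I,J)$, by induction on $|I\cap J|$.

*Step 1: Disjoint sets.* We first show that $r(I,\varnothing)\ge|I|+1$, by the usual stabilizer argument for products of linear spaces (compare Hou et al., 2002).

Take $k\in I$, and let $U=W(I\setminus\{k\},\varnothing)$, which we may assume is finite-dimensional. Some ratio $g=\psi_{ik}(\cdot,x_k')/\psi_{ik}(\cdot,x_k)$ is nonconstant, and $r(I,\varnothing)\ge\dim(U+gU)$. If $gU\subseteq U$, then a nonzero polynomial in $g$ annihilates $U$, by the Cayley–Hamilton theorem. Since $U$ contains a positive function, $g$ then takes finitely many values. This is impossible for a nonconstant continuous function on an interval. So each element of $I$ adds at least one dimension.

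If $I\cap J=\varnothing$, then $W(I,J)=W(I,\varnothing)\otimes W(\varnothing,J)$, and (4) follows. This step used only Assumption 1.

*Step 2: Choice of zeros.* Now let $k\in I\cap J$. If $I\ne J$, we may assume by symmetry that there is an $l\in I\setminus J$.

Each $\psi_{ab}$ is given by a bilinear form $P_{ab}$ on $Y_a\times Y_b$. By Zariski density, the dimensions $r(I,J)$ are unchanged if we use these forms in (13), let all arguments range over the varieties, and take complex spans. We do so from now on.

Call $y\in Y_a$ *good* if $P_{ab}(y,\cdot)\not\equiv0$ for every $b\in N_a$. The good points form a nonempty Zariski open set.

For each edge $\{a,b\}$, Lemma S2 gives an irreducible subvariety of $\{P_{ab}=0\}$ that dominates both $Y_a$ and $Y_b$. Given a nonempty Zariski open set $O\subseteq Y_b$, fact (F2) shows that every $y$ in some nonempty Zariski open subset of $Y_a$ has a partner $y'\in O$ with $P_{ab}(y,y')=0$. Applying this successively along the path $j,k,i,l$, we obtain good points such that
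$$
P_{jk}(y_j,y_k)=P_{ik}(y_i,y_k)=P_{il}(y_i,y_l)=0 .
$$
When $I=J$, the point $y_l$ and its equation are omitted.

*Step 3: Counting.* Write $W=W(I,J)$. Let $W'$ consist of the members of $W$ that vanish when $s=y_i$. Let $W''$ consist of the members of $W'$ that also vanish when $t=y_j$. We bound three dimensions.

First, setting $s=y_i$ in (13) gives a generator of $W(\varnothing,J)$ times a scalar. Since $y_i$ is good, the scalar is nonzero for a Zariski dense set of parameters. So the restrictions span $W(\varnothing,J)$, and
$$
\dim(W/W')\ge|J|+1 .
$$

Second, suppose $I\ne J$. The generators whose $l$th parameter is $y_l$ lie in $W'$. Since $y_j$ is good and $l\notin J$, their restrictions to $t=y_j$ span $P_{il}(\cdot,y_l)\,W(I\setminus\{l\},\varnothing)$. Multiplication by a nonzero regular function on an irreducible variety is injective. As $y_l$ is good,
$$
\dim(W'/W'')\ge|I| .
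$$

Third, the generators whose $k$th parameter is $y_k$ lie in $W''$. They span $W(I\setminus\{k\},J\setminus\{k\})$ multiplied by the nonzero function $P_{ik}(s,y_k)P_{jk}(t,y_k)$. So
$$
\dim W''\ge r(I\setminus\{k\},J\setminus\{k\}).
$$

If $I\ne J$, the induction hypothesis now gives
$$
r(I,J)\ge(|J|+1)+|I|+|I||J|=(|I|+1)(|J|+1).
$$
If $I=J$, it gives
$$
r(I,I)\ge(|I|+1)+|I|(|I|+1)/2=(|I|+1)(|I|+2)/2 .
$$

*Step 4: Attainment.* For (3) with $\mathcal C=\mathcal E$, we may take $\psi_{kl}=1+\theta x_kx_l$. The functions (13) are then polynomials of degree at most $|I|$ in $s$ and at most $|J|$ in $t$. They are symmetric in $(s,t)$ when $I=J$. The dimensions of these two spaces of polynomials are the two expressions in (4). ∎
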